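# MMPO: Margin-Based Minimax Policy Optimization and the Tight Robustness–Scalability Trade-off for Finite Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning (FRL), $K$ agents collaborate so that each needs fewer samples. We ask how much of this benefit survives when the objective is the worst-case return. We consider a finite policy class of log-size $d$, simulator samples that evaluate every policy, and outputs that are mixtures of policies. We propose *margin-based minimax policy optimization* (MMPO), a tuning-free method that reaches global accuracy $\varepsilon$ with
$$O\big((d/K_\varepsilon+H_\varepsilon)/\varepsilon^2\big)$$
samples per agent, under arbitrary heterogeneity. Here $K_\varepsilon$ is the smallest effective number of environments among all $\varepsilon$-optimal dual weights, and $H_\varepsilon\le 1+\ln K$ is an entropy term. We prove a lower bound that matches up to a universal constant, separately for every dual function generated by at most $e^{d/2}$ policies with returns in $[1/4,3/4]$, whenever $\varepsilon\le 1/(64\sqrt K)$. The optimal speedup in this setting is therefore of order $\min\{K_\varepsilon,d/H_\varepsilon\}$. For concave returns, a policy-gradient method given a lower bound $\kappa$ on $K_\varepsilon$ divides the cost of gradient noise by $\kappa$, up to logarithmic factors.

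## 1 Introduction

Sample efficiency is the main reason to federate reinforcement learning. When the objective is the average return, the errors of $K$ independent agents partly cancel, and variance falls by a factor of $K$. A shared policy, however, may be required to work in every local environment. The objective is then the worst-case return, and it is unclear whether any cancellation remains.

The recent AMPO paper (Anonymous, 2026) raises this issue as a *robustness–scalability trade-off*. It observes that aggregation with dual weights $\lambda$ reduces variance by only $K_{\rm eff}(\lambda)=1/\|\lambda\|_2^2$, and it proves a corresponding speedup for a primal–dual method. That result concerns stationarity of the reweighted objective rather than the worst-case return. It assumes that the weights stay diffuse along the algorithm's trajectory, and it has no lower bound. It thus leaves open whether the trade-off binds all algorithms, and at which weights $K_{\rm eff}$ should be evaluated.

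We answer both questions for finite policy classes with simulator access. The relevant weights are the *most concentrated ones that are $\varepsilon$-optimal for the dual problem*. Weights far from optimal are harmless, however concentrated they are, because their weighted objective has enough surplus to absorb the estimation error. Near-optimal weights have no such surplus, and each of them yields a lower bound.

Our contributions are as follows:

- We develop MMPO, which returns a mixture of policies with $\varepsilon$-optimal worst-case return from $O((d/K_\varepsilon+H_\varepsilon)/\varepsilon^2)$ samples per agent. It needs no similarity between environments and no knowledge of $K_\varepsilon$ or $H_\varepsilon$ (Theorem 1).
- We prove a matching lower bound for each dual function, under a normalization of the returns and for a policy class of up to twice the log-size. It applies even to algorithms that know the dual function and pool all data (Theorem 2 and Corollary 1).
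- We show that solving the empirical max–min problem exactly can forfeit the entire speedup (Proposition 2).
- For concave returns, we give a method that exchanges only stochastic gradients and returns. Given $\kappa=K_\varepsilon$, its dependence on gradient noise is optimal up to logarithms, under the same normalization (Theorem 3).

## 2 Related Work

Heterogeneous FRL has mostly been analyzed for the average return. Guarantees concern stationary points (Wang et al., 2024) or optimality up to a heterogeneity-dependent error (Jin et al., 2022; Labbi et al., 2025). For the worst-case objective, AMPO and Bai et al. (2026) prove stationarity results in the nonconvex case. Deng et al. (2020) also treat convex losses, and leave a linear speedup in the number of sampled workers open.

Beyond FRL, the same objective appears in agnostic federated learning (Mohri et al., 2019) and multi-distribution learning. With equal budgets, uniform convergence gives $O((d+\ln K)/\varepsilon^2)$ samples per agent. Mohri et al. prove weight-dependent generalization bounds, the closest predecessor of our Proposition 1. Their guarantee for the learned model involves the most skewed admissible weights, so it gives no speedup over the full simplex. On-demand sampling achieves $\widetilde O((d+K)/\varepsilon^2)$ samples in total (Haghtalab et al., 2022; Zhang et al., 2024; see also Peng, 2024), and Haghtalab et al. (2025) reduce its adaptivity using a quadratic variance proxy for the weights. These methods may place most of the work on one agent. We bound the work of the busiest agent, and our lower bound covers on-demand methods too.

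Instance-dependent rates are known in terms of the suboptimality gaps of decisions (Hanashiro & Jaillet, 2023) and the sparsity of the set of difficult groups (Nguyen et al., 2025). In the latter work, having few difficult groups reduces total cost. For per-agent cost we find that having many of them helps. To our knowledge, no earlier result determines the optimal per-agent cost for each dual function.

MMPO follows the template of Zhang et al. (2024), in which best responses reuse data and dual updates use fresh data. Its dual step is the multi-rate Prod rule of Gaillard et al. (2014). The lower bound uses Assouad's method (Yu, 1997) and the second-moment method for sparse mixtures (Ingster, 1997).

## 3 MMPO: Margin-Based Minimax Policy Optimization

### 3.1 Problem Setup

There are $K$ environments, one per agent, and a finite policy class $\Pi$ with $\ln|\Pi|\le d$, where $d\ge1$. Returns lie in $[0,1]$. We write $J_k(\pi)$ for the expected return in environment $k$, and $J(\pi)\in[0,1]^K$ for the vector of these returns.

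A *sample* from environment $k$ is a random vector $X\in[0,1]^\Pi$ with $\mathbb E X(\pi)=J_k(\pi)$ for all $\pi$. Samples are independent across draws and agents. Within a sample, the coordinates may be arbitrarily dependent. There are two standard sources of such samples.

- **Simulators.** A trajectory tree (Kearns et al., 1999) or a fixed random seed (Ng & Jordan, 2000) is a sample. In a tabular problem with $S$ states, $A$ actions and horizon $T$, an initial state and one transition per state, action and time step suffice. The deterministic Markov policies have $d=ST\ln A$, and their mixtures reproduce all stochastic Markov policies.
- **Episodes.** If trajectory likelihood ratios against a behavior policy are at most $W$, the importance-weighted returns divided by $W$ form a sample. Our upper bound then grows by a factor $W^2$.

Our optimality claims concern the number of samples. We do not claim that these two conversions are optimal.

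A *mixture* $p$ draws a policy from $\Pi$ at the start of each episode, so $J(p)=\mathbb E_{\pi\sim p}J(\pi)$. We call $p$ *$\varepsilon$-optimal* if
$$\min_kJ_k(p)\ge v^\star-\varepsilon,\qquad v^\star:=\max_p\min_kJ_k(p).\tag{1}$$
The benchmark $v^\star$ is at least the worst-case return of every single policy in $\Pi$.

### 3.2 Saddle-Point Formulation and Near-Optimal Weights

For $\lambda$ in the simplex $\Delta_K$, define the *dual function* and its gap by
$$g(\lambda):=\max_{\pi\in\Pi}\langle\lambda,J(\pi)\rangle,\qquad \operatorname{gap}(\lambda):=g(\lambda)-v^\star.$$
The function $g$ is convex, and the minimax theorem gives $\min_\lambda g(\lambda)=v^\star$. We write $\lambda^\star$ for a minimizer and $e_k$ for the vertices of $\Delta_K$. With $\Lambda_\varepsilon:=\{\lambda:\operatorname{gap}(\lambda)\le\varepsilon\}$, let
$$K_\varepsilon:=\min_{\lambda\in\Lambda_\varepsilon}\frac1{\|\lambda\|_2^2},\qquad H_\varepsilon:=\max_{\lambda\in\Lambda_\varepsilon}\Big(\sum_{k}\lambda_k\sqrt{\ln(e/\lambda_k)}\Big)^2.\tag{2}$$
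Both depend on the instance only through $g$. We have $1\le K_\varepsilon\le K$, and Jensen's inequality gives $1\le H_\varepsilon\le\ln(eK)$.

### 3.3 Estimation Error of the Weighted Objective

Let $\hat J_k$ be the average of $n$ samples from environment $k$, and let $\hat g(\lambda):=\max_\pi\langle\lambda,\hat J(\pi)\rangle$. Define the convex set of *margins*
$$\mathcal B:=\Big\{b\in\big[1,\sqrt{\ln(eK)}\big]^K:\ \sum_ke^{-b_k^2}\le1\Big\}.$$

**Proposition 1 (Uniform Weighted Deviation).** *Fix $b\in\mathcal B$ and $s>0$. With probability at least $1-e^{-s^2}$, for all $\pi\in\Pi$ and $\lambda\in\Delta_K$,*
$$\sqrt n\,\big|\langle\lambda,\hat J(\pi)-J(\pi)\rangle\big|\le\sqrt{2d}\,\|\lambda\|_2+\langle\lambda,b\rangle+s.$$

The complexity $d$ thus enters only through $d/K_{\rm eff}(\lambda)$, even when the weights depend on the data.

### 3.4 The MMPO Algorithm

MMPO takes only a budget $n$ as input and uses $2n$ samples per agent.

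**Initialization.** Each agent draws $n$ samples and forms $\hat J_k$. The server chooses margins and environment-specific step sizes by
$$\hat b\in\arg\max_{b\in\mathcal B}\ \min_{\lambda\in\Delta_K}\Big\{\hat g(\lambda)-\frac{24}{\sqrt n}\langle\lambda,b\rangle\Big\},\qquad\eta:=\frac{\hat b}{\sqrt n}.\tag{3}$$
This concave program puts large margins on the environments that can afford them. The initial weights are $w_k^{(1)}=\exp(-\hat b_k^2)$. The next two steps are repeated for $t=1,\dots,n$.

**Local computation (agents).** The agents receive a policy
$$\pi^{(t)}\in\arg\max_\pi\langle\lambda^{(t)},\hat J(\pi)\rangle,\qquad\text{where }\lambda^{(t)}\in\Delta_K,\quad\lambda_k^{(t)}\propto\eta_kw_k^{(t)}.$$
Finding it is a weighted-average problem on the stored data. Agent $k$ runs one fresh episode of $\pi^{(t)}$ and reports its return $Y_k^{(t)}$.

**Global update (server).** With $\ell^{(t)}:=Y^{(t)}-6\eta$, the server sets
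$$w_k^{(t+1)}=w_k^{(t)}\Big(1+\eta_k\big(\langle\lambda^{(t)},\ell^{(t)}\rangle-\ell_k^{(t)}\big)\Big).\tag{4}$$
The output $\hat p$ is the uniform mixture of $\pi^{(1)},\dots,\pi^{(n)}$.

## 4 Theoretical Analysis of MMPO

Section 4.1 gives the upper and lower bounds, and Section 4.2 derives the optimal speedup. The proofs appear in the appendix.

### 4.1 Upper and Lower Bounds

**Theorem 1 (Global Worst-Case Guarantee).** *Let $\varepsilon,\delta\in(0,1]$. On every instance, MMPO returns an $\varepsilon$-optimal mixture with probability at least $1-\delta$, provided that*
$$n\ge\frac{3600}{\varepsilon^2}\Big(\frac d{K_\varepsilon}+H_\varepsilon+\ln\frac3\delta\Big).$$

There is no condition on the iterates $\lambda^{(t)}$, which may concentrate on a single environment at any time.

The lower bound needs room to perturb returns within $[0,1]$.

**Assumption 1 (Normalization).** *All expected returns lie in $[1/4,3/4]$, and at least one of the following holds:*

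*(a) $\varepsilon\le1/(64\sqrt K)$;*

*(b) $\varepsilon+\max_k\operatorname{gap}(e_k)\le1/256$.*

Any instance and any $\varepsilon\le1$ satisfy (b) after the returns are shrunk toward $1/2$, and $\varepsilon$ is shrunk, by a factor of $512$. This rescaling leaves the quantities in (2) unchanged.

**Theorem 2 (Lower Bound for Every Dual Function).** *There is a universal constant $c>0$ with the following property. Let an instance with policy class $\Pi_0$ and dual function $g$ satisfy Assumption 1, and let $d\ge1$. There is a family of instances, all with dual function exactly $g$ and a common policy class of log-size at most $\ln|\Pi_0|+d$, such that every algorithm drawing at most*
$$\frac c{\varepsilon^2}\Big(\frac d{K_\varepsilon}+H_\varepsilon\Big)$$
*samples from each agent fails to be $\varepsilon$-optimal on some member with probability at least $1/6$.*

The members are two-step MDPs that differ only in their transition kernels. The algorithm may know $g$, sample adaptively, pool all data and output any randomized policy. A sample is at least as informative as an episode, so the bound also applies to episodic methods such as AMPO.

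### 4.2 Robustness–Scalability Trade-off

Let $n^\star(g,d,\varepsilon)$ be the least per-agent budget with which some algorithm is $\varepsilon$-optimal with probability $0.9$ on every instance that has dual function $g$ and $\ln|\Pi|\le d$. Applying Theorem 1, and Theorem 2 with $d/2$ in place of $d$, gives our main conclusion.

**Corollary 1 (Optimal Speedup).** *Let $d\ge2$, and let $g$ be the dual function of an instance with at most $e^{d/2}$ policies that satisfies Assumption 1. Then, up to universal constants,*
$$n^\star(g,d,\varepsilon)\asymp\frac1{\varepsilon^2}\Big(\frac d{K_\varepsilon}+H_\varepsilon\Big).$$
*Relative to the single-environment rate $d/\varepsilon^2$, the optimal speedup is of order $\min\{K_\varepsilon,d/H_\varepsilon\}$.*

The first term is the cost of learning a policy, which $K_\varepsilon$ agents can share. The second is the cost of detecting which environments fall short, and every agent pays it.

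**Agreement gives no speedup.** If one policy is optimal in all environments, then $g$ is linear. It is minimized at a vertex, so $K_\varepsilon=1$. A common optimal policy does not ensure that more than one agent's data are informative about it.

**Competition gives a speedup.** Suppose that policy $j\in[K]$ earns $\frac12+\beta\mathbf 1\{j=k\}$ in environment $k$. Then $\operatorname{gap}(\lambda)=\beta(\|\lambda\|_\infty-1/K)$. For $\varepsilon\le\beta\le2^{-9}$ and $d\ge2\ln(eK)$, Corollary 1 gives
$$n^\star\asymp\frac d{K\varepsilon^2}+\frac d{\beta\varepsilon}+\frac{\ln(eK)}{\varepsilon^2}.$$
The unique optimal weights are uniform, yet the speedup is $O(\beta/\varepsilon)$. Hence $K_{\rm eff}(\lambda^\star)$ can overstate the speedup by a factor of order $K$. When $\lambda^\star$ is unique, $K_{\rm eff}(\lambda^\star)$ is the limit of $K_\varepsilon$ as $\varepsilon\to0$.

The speedup is not automatic. The empirical max–min solution can overfit one environment and then trade away its apparent surplus. The fresh returns in (4) prevent this.

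**Proposition 2 (Failure of the Plug-in Solution).** *Let $K\ge2$, $m\in\mathbb N$ and $\varepsilon\le1/(8K)$. There is an instance with $K2^m$ policies on which MMPO is $\varepsilon$-optimal with probability $0.9$ from $O((m/K+\ln K)/\varepsilon^2)$ samples per agent. On this instance, if $m\le n<m/(4096\varepsilon^2)$, then with probability at least $1/8$ no maximizer of $\min_k\hat J_k(p)$ is $\varepsilon$-optimal.*

## 5 A Policy-Gradient Implementation

MMPO maximizes a weighted objective over $\Pi$, which can be computationally hard. For concave returns, $K_\varepsilon$ also governs gradient methods. This case includes contextual bandits with directly parameterized policies, and convex agnostic federated learning.

**Assumption 2 (Concave Returns and Stochastic Oracles).** *The set $\Theta$ is convex and compact with Euclidean diameter at most $D$, and each $J_k:\Theta\to[0,1]$ is concave. In each round the server broadcasts $\theta$. Each agent independently reports an unbiased return estimate in $[0,1]$ and a gradient estimate with variance at most $\sigma^2$, whose mean is a supergradient of norm at most $G$.*

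We define $g$ and $K_\varepsilon$ by maximizing over $\Theta$. By concavity, $v^\star=\max_\theta\min_kJ_k(\theta)$, so no mixture is needed.

**Diffuse weights with error feedback.** Fix $\kappa\in[1,K_\varepsilon]$. Let $\varepsilon'=\varepsilon/5$, $N=\lceil\log_2(4\sqrt\kappa)\rceil$, and
$$\mathcal W:=\{\lambda\ge0:\ \|\lambda\|_1\le1,\ \|\lambda\|_2^2\le1/\kappa\}.$$
Given a target level $v$, set $r^{(0)}=0$ and perform the following for $j=1,\dots,N$.

1. Set $y^{(j)}=v\mathbf 1+2r^{(j-1)}$.
2. Run stochastic mirror descent–ascent on $\max_\theta\min_{\lambda\in\mathcal W}\langle\lambda,J(\theta)-y^{(j)}\rangle$, obtaining $\theta^{(j)}$.
3. Estimate $J(\theta^{(j)})$ by a vector $\tilde J^{(j)}$ of averaged returns, and set $r^{(j)}=(y^{(j)}-\tilde J^{(j)}-\frac{\varepsilon'}2\mathbf 1)_+$.

Return the average of the $\theta^{(j)}$ with weights proportional to $2^{-j}$. The level $v$ is chosen by bisection.

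Restricting the weights to $\mathcal W$ preserves variance reduction but can leave a few environments far behind. Each stage repays the previous shortfall twice over at half the weight, so the shortfalls telescope. The mechanism resembles the linear convergence of the Frank–Wolfe method at an interior optimum (Guélat & Marcotte, 1986).

**Theorem 3 (Speedup with Stochastic Gradients).** *Suppose Assumption 2 holds and $\varepsilon\le1$.*

*(i) Given $\kappa\in[1,K_\varepsilon]$, the method returns an $\varepsilon$-optimal $\theta$ with probability at least $0.9$ within*
$$\frac1{\varepsilon^2}\Big(\frac{D^2\sigma^2}\kappa+D^2G^2+1\Big)\operatorname{polylog}\frac{2K}\varepsilon\quad\text{rounds.}$$

*(ii) Suppose also that Assumption 1 holds, $D\le1$ and $\sigma\ge1$. There is a family with the same dual function, satisfying Assumption 2 with $(D,G,\sigma)$ replaced by $(2,G+1,\sigma)$, on which success with probability $0.9$ requires $\Omega(\sigma^2/(K_\varepsilon\varepsilon^2))$ rounds.*

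## 6 Conclusion

For finite policy classes with simulator samples, we determined the per-agent cost of worst-case FRL up to universal constants, for each normalized dual function realizable with half the available log-size. The robustness–scalability trade-off binds every algorithm, and it is set by the most concentrated near-optimal dual weights. For concave returns, a gradient method achieves the same reduction of gradient noise up to logarithms. The corresponding rates for single-policy outputs in nonconcave classes, and for tabular MDPs with online exploration, remain open.

## A Proof of Proposition 1

Fix $\pi$, and let $U_k=(\sqrt n\,|\hat J_k(\pi)-J_k(\pi)|-b_k)_+$. For $x\ge0$, Hoeffding's inequality and $b_k\ge1$ give
$$\mathbb P(U_k>x)\le2e^{-2(b_k+x)^2}\le e^{-b_k^2}e^{-2x^2}.$$
Therefore
$$\mathbb Ee^{U_k^2}=1+\int_0^\infty2xe^{x^2}\,\mathbb P(U_k>x)\,dx\le1+e^{-b_k^2}.$$
The agents are independent and $b\in\mathcal B$, so $\mathbb E\exp(\|U\|_2^2)\le e$. By Markov's inequality and a union bound over $\Pi$, with probability at least $1-e^{-s^2}$ every policy satisfies
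$$\|U\|_2\le\sqrt{d+1+s^2}\le\sqrt{2d}+s.$$
The quantity to be bounded is at most $\langle\lambda,b\rangle+\|\lambda\|_2\|U\|_2$. The claim follows because $\|\lambda\|_2\le1$. ∎

## B Proof of Theorem 1

Throughout the appendix, let $h(\lambda):=\varepsilon+\operatorname{gap}(\lambda)$. Thus $h\ge\varepsilon$ and $g=v^\star-\varepsilon+h$.

### B.1 Geometry of the Near-Optimal Weights

The following lemma uses only that $g$ is convex and continuous with minimum $v^\star$.

**Lemma 1.** *(i) For every $\lambda\in\Delta_K$, we have $\varepsilon\sqrt{K_\varepsilon}\,\|\lambda\|_2\le h(\lambda)$.*

*(ii) There is $b^\circ\in\mathcal B$ with $\max_kb_k^\circ=\sqrt{\ln(eK)}$ such that $\varepsilon\langle\lambda,b^\circ\rangle\le2\sqrt{H_\varepsilon}\,h(\lambda)$ for every $\lambda\in\Delta_K$.*

*(iii) For this $b^\circ$, there is $q\in\Lambda_\varepsilon$ with $q_k\le\exp(1-(b_k^\circ)^2)$ for all $k$ and $\langle q,b^\circ\rangle\ge\sqrt{H_\varepsilon}/2$.*

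*Proof.* Given $\lambda$, let $\alpha=\varepsilon/h(\lambda)$ and $\lambda'=\alpha\lambda+(1-\alpha)\lambda^\star$. Convexity gives $\lambda'\in\Lambda_\varepsilon$, and $\alpha\lambda\le\lambda'$ coordinatewise. Hence $\alpha\|\lambda\|_2\le\|\lambda'\|_2\le K_\varepsilon^{-1/2}$, which proves (i).

Let $\varphi(x)=x\sqrt{\ln(e/x)}$, and let $q$ maximize $\sum_k\varphi(q_k)$ over the compact convex set $\Lambda_\varepsilon$. This set contains a strictly positive vector, namely $\lambda'$ for uniform $\lambda$. Since $\varphi(x)/x\to\infty$ as $x\downarrow0$, the maximizer $q$ is strictly positive.

Put $\bar b_k=\sqrt{\ln(e/q_k)}\ge1$. Then $\varphi'(q_k)=\bar b_k-1/(2\bar b_k)$ lies in $[\bar b_k/2,\bar b_k]$. First-order optimality of $q$ gives $\sum_k\varphi'(q_k)(\lambda_k'-q_k)\le0$, and so
$$\alpha\langle\lambda,\bar b\rangle\le\langle\lambda',\bar b\rangle\le2\langle q,\bar b\rangle=2\sqrt{H_\varepsilon}.$$
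Set $b_k^\circ=\min\{\bar b_k,\sqrt{\ln(eK)}\}$. Then $\sum_k\exp(-(b_k^\circ)^2)\le2/e$, so $b^\circ\in\mathcal B$. Some $q_k$ is at most $1/K$, so the cap is attained. This proves (ii) and the first part of (iii).

Finally, truncation affects only coordinates with $q_k<1/K$. For each of them,
$$q_k(\bar b_k-b_k^\circ)\le q_k\sqrt{\ln\tfrac1{Kq_k}}\le\tfrac1{2K},$$
because $x\sqrt{\ln(1/x)}\le1/2$ on $(0,1]$. Hence $\langle q,b^\circ\rangle\ge\sqrt{H_\varepsilon}-\frac12\ge\sqrt{H_\varepsilon}/2$. ∎

### B.2 Primal Step

Let $s^2=\ln(3/\delta)$. By the hypothesis on $n$, each of $\sqrt{d/(K_\varepsilon n)}$, $\sqrt{H_\varepsilon/n}$ and $s/\sqrt n$ is at most $\varepsilon/60$. Lemma 1 then gives, for all $\lambda$,
$$\frac{\langle\lambda,b^\circ\rangle}{\sqrt n}\le\frac{h(\lambda)}{30},\qquad\sqrt{\frac{2d}n}\,\|\lambda\|_2\le\frac{\sqrt2\,h(\lambda)}{60}.\tag{5}$$
Since $h\le2$, applying the first bound at the vertices shows that $\sqrt{\ln(eK)/n}\le1/15$. In particular, $\eta_k\le1/15$ for all $k$.

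Apply Proposition 1 with $b^\circ$. With probability at least $1-\delta/3$,
$$|\langle\lambda,\hat J(\pi)-J(\pi)\rangle|\le h(\lambda)/12\qquad\text{for all }\pi,\lambda.\tag{6}$$
Assume (6), so that $|\hat g-g|\le h/12$. By (5), the objective in (3) at $b^\circ$ is at least
$$\min_\lambda\Big\{v^\star-\varepsilon+\Big(1-\frac1{12}-\frac{24}{30}\Big)h(\lambda)\Big\}\ge v^\star-\varepsilon.$$
The same bound holds at the maximizer $\hat b$. Therefore, for every $\lambda$,
$$24\langle\lambda,\eta\rangle\le\hat g(\lambda)-v^\star+\varepsilon\le\tfrac{13}{12}h(\lambda).$$
Two applications of (6) give $\langle\lambda^{(t)},J(\pi^{(t)})\rangle\ge g(\lambda^{(t)})-h(\lambda^{(t)})/6$. Combining the last two bounds, for every $t$,
$$\langle\lambda^{(t)},J(\pi^{(t)})-6\eta\rangle\ge v^\star-\varepsilon+\Big(1-\frac16-\frac{13}{48}\Big)h(\lambda^{(t)})\ge v^\star-\frac\varepsilon2.\tag{7}$$

### B.3 Dual Step

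Write $x_k^{(t)}=\langle\lambda^{(t)},\ell^{(t)}\rangle-\ell_k^{(t)}$. We have $|x_k^{(t)}|\le2$ and $\eta_k\le1/15$, so the weights in (4) stay positive. The definition of $\lambda^{(t)}$ gives $\sum_k\eta_kw_k^{(t)}x_k^{(t)}=0$. Hence $\sum_kw_k^{(t)}$ is constant in $t$ and at most $1$.

Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $\hat b_k^2=n\eta_k^2$, we obtain
$$0\ge\ln w_k^{(n+1)}\ge-n\eta_k^2+\eta_k\sum_tx_k^{(t)}-4n\eta_k^2.$$
Thus $\frac1n\sum_tx_k^{(t)}\le5\eta_k$. Substituting the definition of $\ell^{(t)}$ yields
$$\frac1n\sum_tY_k^{(t)}-\eta_k\ge\frac1n\sum_t\langle\lambda^{(t)},Y^{(t)}-6\eta\rangle.\tag{8}$$

Now condition on the initial samples, which fixes $\hat b$. By the Azuma–Hoeffding inequality, the bounds
$$J_k(\hat p)\ge\frac1n\sum_tY_k^{(t)}-\eta_k-\frac s{\sqrt n}\qquad(k\in[K])$$
hold simultaneously, except with probability at most $\sum_ke^{-2(\hat b_k+s)^2}\le\delta/3$. The same inequality gives
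$$\frac1n\sum_t\langle\lambda^{(t)},Y^{(t)}-J(\pi^{(t)})\rangle\ge-\frac s{\sqrt n},$$
except with probability at most $\delta/3$. Together with (7) and (8), these bounds give, with probability at least $1-\delta$,
$$\min_kJ_k(\hat p)\ge v^\star-\frac\varepsilon2-\frac{2s}{\sqrt n}\ge v^\star-\varepsilon.\qquad∎$$

## C Proof of Theorem 2

### C.1 The Family

Let $y(\pi)\in[1/4,3/4]^K$, for $\pi\in\Pi_0$, be the given return vectors, and let $m=\lfloor d\rfloor$. Members of the family are indexed by $x^\star\in\{0,1\}^m$ and $u\in[0,1/8]^K$.

An episode starts in state $0$ with probability $1/2$, and in each state $i\in[m]$ with probability $1/(2m)$. One action is taken, after which the episode ends in a winning state with reward $1$ or a losing state with reward $0$. In environment $k$:

- at state $0$, the actions are the elements $\pi\in\Pi_0$, and $\pi$ wins with probability $2y_k(\pi)-\frac12$;
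- at state $i\in[m]$, the actions are $a\in\{0,1\}$, and $a$ wins with probability $\frac12-2u_k\mathbf 1\{a\ne x_i^\star\}$.

The policy class is $\Pi_0\times\{0,1\}^m$. A sample reveals the initial state and an independent outcome for each action available there.

Any randomized policy is described by a distribution $p$ on $\Pi_0$ and probabilities $z_i$ of taking action $1$ at state $i$. Its return is
$$J_k=y_k(p)-u_kL,\qquad L:=\frac1m\sum_i|z_i-x_i^\star|.\tag{9}$$
Since $u\ge0$ and $L=0$ is attainable, every member has dual function $g$.

We give the algorithm all $n$ samples of every agent in advance. It suffices to bound its failure probability under a prior on $(x^\star,u)$. We use three priors.

### C.2 The Term $d/K_\varepsilon$

Choose $\lambda\in\Lambda_\varepsilon$ with $\|\lambda\|_2^2=1/K_\varepsilon$, and set $u=8\varepsilon K_\varepsilon\lambda$. Then $\langle\lambda,u\rangle=8\varepsilon$ and $\|u\|_2=8\varepsilon\sqrt{K_\varepsilon}$. This norm is at most $1/8$, directly under Assumption 1(a), and by Lemma 1(i) at a vertex under (b). Let $x^\star$ be uniform.

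Flipping $x_i^\star$ exchanges the two winning probabilities at state $i$. The KL divergence between the two resulting laws of the data is
$$\sum_k\frac n{2m}\,2u_k\ln\frac{1+4u_k}{1-4u_k}\le\frac{11n\|u\|_2^2}m.$$
If $n\le m/(5632K_\varepsilon\varepsilon^2)$, this is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$. Thus $\mathbb E|z_i-x_i^\star|\ge3/8$ for each $i$, and so $\mathbb P(L>1/4)\ge1/6$. On this event, (9) gives
$$\min_kJ_k\le g(\lambda)-8\varepsilon L<v^\star-\varepsilon.$$

### C.3 A Bound of Order $1/\varepsilon^2$

Here and in C.4, let $x^\star=(\omega,\dots,\omega)$ for a uniform bit $\omega$. The samples of agent $k$ can be simulated, without knowing $(\omega,u)$, from two independent strings of $n$ i.i.d. bits, one for each action. The string for action $\omega$ is fair, and the bits of the other have mean $\frac12-2u_k$. We reveal both strings to the algorithm. Let $Q$ be the law under which all bits are fair.

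Write $L_\omega$ for the loss in (9), so that $L_0+L_1=1$. Define the slack $\xi_k=y_k(p)-v^\star+\varepsilon$. Success requires
$$\xi_k\ge u_kL_\omega\qquad\text{for all }k.\tag{10}$$
An output with a negative slack always fails, so in the conditional arguments below we may assume $\xi\ge0$.

Draw $k\sim\lambda^\star$ independently of $\omega$, and set $u=8\varepsilon e_k$. For each $(\omega,k)$, the KL divergence from the law of the data to $Q$ is at most $16n(8\varepsilon)^2$. If $n\le2^{-15}/\varepsilon^2$, the total variation distance is therefore at most $1/8$.

Under $Q$, the output is independent of $(\omega,k)$. Since $\langle\lambda^\star,\xi\rangle\le\varepsilon$, Markov's inequality gives $\xi_k<4\varepsilon$ with conditional probability at least $3/4$. Independently, $L_\omega\ge1/2$ with conditional probability at least $1/2$. Together these events violate (10). The failure probability is thus at least $3/8-1/8=1/4$.

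### C.4 The Term $H_\varepsilon$

Take $q$ and $b=b^\circ$ from Lemma 1, and let $\gamma=\langle q,b\rangle\ge\sqrt{H_\varepsilon}/2$. If $\gamma<3500$, then $H_\varepsilon$ is bounded by a universal constant and C.3 suffices. Assume therefore that $\gamma\ge3500$ and $n\le2^{-14}\gamma^2/\varepsilon^2$.

Independently for each $k$, set $u_k=\tau_k$ with probability $\rho_k$ and $u_k=0$ otherwise, where
$$\tau_k=\frac{8\varepsilon b_k}\gamma,\qquad\rho_k=\frac18e^{-5b_k^2/8}.$$
Under Assumption 1(a), $\tau_k\le8\varepsilon\sqrt K\le1/8$. Under (b), Lemma 1(ii) gives $\tau_k\le32h(e_k)\le1/8$. In both cases, $n\tau_k^2\le b_k^2/256$.

**The better action cannot be identified.** Fix $\omega$. For agent $k$'s string for action $1-\omega$, let $R_k$ be the likelihood ratio of mean $\frac12-2\tau_k$ against mean $\frac12$. Each bit contributes a factor $1\pm4\tau_k$, so
$$\mathbb E_QR_k^2=(1+16\tau_k^2)^n\le e^{b_k^2/16},\qquad\mathbb E_QR_k^{-1}=(1-16\tau_k^2)^{-n}\le e^{b_k^2/8}.$$
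Let $P_\omega$ be the law of the data given $\omega$. Its density with respect to $Q$ is $\prod_k(1-\rho_k+\rho_kR_k)$. Hence
$$1+\chi^2(P_\omega\|Q)=\prod_k\big(1+\rho_k^2(\mathbb E_QR_k^2-1)\big)\le\exp\Big(\frac1{64}\sum_ke^{-b_k^2}\Big)\le e^{1/64}.$$
It follows that $\mathrm{TV}(P_\omega,Q)\le0.07$.

Call $k$ *typical* if $R_k\ge e^{-b_k^2/8}/40$. By Markov's inequality, each $k$ is atypical with $Q$-probability at most $1/40$. Define the probability vector $\nu_k=q_kb_k/\gamma$. A second application of Markov's inequality shows that the atypical set has $\nu$-mass above $1/4$ with $Q$-probability at most $0.1$.

Let $E_\omega$ be the event that $L_\omega\ge1/2$ and the atypical set has $\nu$-mass at most $1/4$. Since $L_0+L_1=1$,
$$\tfrac12\big(P_0(E_0)+P_1(E_1)\big)\ge0.5-0.1-0.07=0.33.$$

**The affected environments cannot all be protected.** Condition on $\omega$, the data and the output, and suppose $E_\omega$ holds. Let $V=\{k:\xi_k<\tau_k/2\}$. Since $q\in\Lambda_\varepsilon$ and $\xi\ge0$,
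$$2\varepsilon\ge\langle q,\xi\rangle\ge\sum_{k\notin V}\frac{q_k\tau_k}2=4\varepsilon\,\nu(V^c).$$
Thus $\nu(V)\ge1/2$, and the typical elements of $V$ have $\nu$-mass at least $1/4$.

The coordinates of $u$ are conditionally independent. For typical $k$, the conditional probability that $u_k=\tau_k$ is
$$\frac{\rho_kR_k}{1-\rho_k+\rho_kR_k}\ge\rho_k\min\{R_k,1\}\ge\frac{e^{-3b_k^2/4}}{320}\ge\frac{q_kb_k}{320e}=\frac{\gamma\nu_k}{320e}.$$
The last inequality uses $q_k\le e^{1-b_k^2}$ and $e^{b_k^2/4}\ge b_k$. Over the typical elements of $V$, these probabilities sum to at least $\gamma/(1280e)\ge1$. So with conditional probability at least $1-1/e$, some $k\in V$ has $u_k=\tau_k$, which violates (10). The failure probability is at least $0.33(1-1/e)>1/6$.

If $n\le c(d/K_\varepsilon+H_\varepsilon)/\varepsilon^2$, then $n\varepsilon^2$ is at most $2c$ times the larger of the two terms. For a small enough universal $c$, one of C.2–C.4 therefore applies. ∎

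## D Proof of Proposition 2

Let $\Pi=[K]\times\{\pm1\}^m$. A sample from environment $k$ is
$$X(j,x)=\tfrac12+\tfrac14\mathbf 1\{j=k\}+\tfrac14\zeta x_I\mathbf 1\{k=1\},$$
where $I$ is uniform on $[m]$ and $\zeta$ is an independent uniform sign. Then $v^\star=\frac12+\frac1{4K}$. Every $\lambda\in\Lambda_\varepsilon$ satisfies $\|\lambda\|_2^2\le\|\lambda\|_\infty\le1/K+4\varepsilon$. Hence $K_\varepsilon\ge2K/3$, and Theorem 1 gives the claim about MMPO.

Let $S_i$ be the sum of the signs in agent 1's samples with $I=i$, and let $Z=\sum_i|S_i|$. The best choice of $x$ raises $\hat J_1$ by $w=Z/(4n)$ and affects no other agent. The empirical max–min value is therefore $\frac12+V$, where
$$V=\min\Big\{\frac{1/4+w}K,\ \frac1{4(K-1)}\Big\}.$$
Every maximizer $p$ puts mass at least $4V$ on each index $j\ge2$. Consequently,
$$v^\star-J_1(p)\ge\frac1{4K}-\frac14+(K-1)V=\min\Big\{\frac{(K-1)w}K,\ \frac1{4K}\Big\}.$$
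This exceeds $\varepsilon$ whenever $w>2\varepsilon$.

For $n\ge m$, we have $\mathbb ES_i^2=n/m$ and $\mathbb ES_i^4\le4(n/m)^2$. Hölder's inequality gives $\mathbb EZ\ge\sqrt{mn}/2$, and Cauchy–Schwarz gives $\mathbb EZ^2\le mn$. By the Paley–Zygmund inequality, $Z\ge\sqrt{mn}/8$ with probability at least $9/64$. On this event, $w\ge\sqrt{m/n}/32>2\varepsilon$. ∎

## E Proof of Theorem 3

### E.1 Upper Bound

We use the following result of Nemirovski et al. (2009, Section 3). Consider a convex–concave problem on compact convex sets. Suppose its two distance-generating functions are $1$-strongly convex with ranges at most $A_1,A_2$, and its unbiased stochastic gradients have second moments at most $B_1,B_2$ in the dual norms. Then $M$ steps of stochastic mirror descent–ascent give averaged iterates with expected duality gap $O(\sqrt{(A_1B_1+A_2B_2)/M})$.

We use the Euclidean geometry on $\Theta$. We embed $\mathcal W$ in $\Delta_{K+1}$ with a slack coordinate and use the entropy there. For $\lambda\in\mathcal W$, independence bounds the second moment of the aggregated gradient by $G^2+\sigma^2/\kappa$. For a target in $[0,1]^K$, the dual gradient has sup-norm at most $1$. The expected duality gap of such a stage is thus
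$$O\Big(\sqrt{\big(D^2G^2+D^2\sigma^2/\kappa+\ln(K+1)\big)/M}\Big).$$

Including the bisection, there are $N'=N\lceil\log_2(1/\varepsilon')\rceil$ stages. Choose $M$ so that the expected gap is at most $\varepsilon'/(80N')$, and use $O(\ln(2KN')/\varepsilon^2)$ rounds for each return evaluation. By Markov's and Hoeffding's inequalities, the following hold together with probability at least $0.9$:

- every stage whose target lies in $[0,1]^K$ has duality gap at most $\varepsilon'/4$;
- every evaluation has error at most $\varepsilon'/4$ in each coordinate.

The total number of rounds is as claimed. We work on this event.

**A feasible level is attained.** Suppose $0\le v\le v^\star-\varepsilon'$. We show by induction that $\|r^{(j)}\|_2\le\sqrt\kappa\,\varepsilon'/2$. Assume this for $j-1$. Since $\kappa\le K_\varepsilon\le K_{\varepsilon'}$, Lemma 1(i) at accuracy $\varepsilon'$ gives, for every $\lambda\in\Delta_K$,
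$$\langle\lambda,y^{(j)}\rangle\le v+\sqrt\kappa\,\varepsilon'\|\lambda\|_2\le v+\varepsilon'+\operatorname{gap}(\lambda)\le g(\lambda).$$
By the minimax theorem, some $\theta$ satisfies $J(\theta)\ge y^{(j)}$. Hence $y^{(j)}\in[0,1]^K$, and the game in stage $j$ has value $0$. The two accuracy guarantees imply that $f:=y^{(j)}-\tilde J^{(j)}$ satisfies
$$\langle\lambda,f\rangle\le\varepsilon'/2\qquad\text{for all }\lambda\in\mathcal W.\tag{11}$$

Let $r=r^{(j)}=(f-\frac{\varepsilon'}2\mathbf 1)_+$, and assume $r\ne0$. Then
$$\langle r,f\rangle=\|r\|_2^2+\tfrac{\varepsilon'}2\|r\|_1.$$
Apply (11) to $\lambda=r/\max\{\|r\|_1,\sqrt\kappa\|r\|_2\}\in\mathcal W$. The maximum cannot equal $\|r\|_1$, since that would give $\langle\lambda,f\rangle>\varepsilon'/2$. Therefore $\|r\|_2/\sqrt\kappa\le\varepsilon'/2$, which completes the induction.

The definition of $r^{(j)}$ gives, coordinatewise,
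$$J(\theta^{(j)})\ge(v-\tfrac34\varepsilon')\mathbf 1+2r^{(j-1)}-r^{(j)}.$$
Moreover, $\sum_{j=1}^N2^{-j}(2r^{(j-1)}-r^{(j)})=-2^{-N}r^{(N)}$. By concavity, the weighted average $\bar\theta$ satisfies
$$\min_kJ_k(\bar\theta)\ge v-\tfrac34\varepsilon'-\frac{2^{-N}}{1-2^{-N}}\cdot\frac{\sqrt\kappa\,\varepsilon'}2\ge v-\varepsilon'.$$

**Bisection.** Bisect $[0,1]$, accepting $v$ if the estimated worst-case return of $\bar\theta$ is at least $v-2\varepsilon'$. An accepted level comes with a parameter whose true worst-case return is at least $v-3\varepsilon'$. A rejected level satisfies $v>v^\star-\varepsilon'$. We count $v=0$ as accepted, with an arbitrary parameter. Once the interval has length at most $\varepsilon'$, its lower endpoint is at least $v^\star-2\varepsilon'$. The corresponding parameter has worst-case return at least $v^\star-5\varepsilon'=v^\star-\varepsilon$. This proves (i).

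### E.2 Lower Bound

Use the family of C.1 with $m=\lfloor\sigma^2\rfloor$, and with the given functions $J_k(\theta)$, known to the algorithm, in place of $y_k(p)$. Parameterize policies by $(\theta,z/\sqrt m)$, where $z\in[0,1]^m$. The diameter is at most $2$. The returns $J_k(\theta)-u_kL$ are concave, their supergradients can be chosen with norm at most $G+1$, and their dual function is $g$.

One sample per agent simulates one round of the oracle.

- The gradient in $\theta$ is reported exactly.
- At state $0$, the return estimate is $2J_k(\theta)-\frac12$, and the remaining gradient coordinates are zero.
- At state $i$, with outcomes $O_0,O_1$, the return estimate is $(1-z_i)O_0+z_iO_1$. The remaining gradient is $\sqrt m\,(O_1-O_0)$ in coordinate $i$ and zero elsewhere.

These estimates are unbiased, the return estimate lies in $[0,1]$, and the gradient variance is at most $m\le\sigma^2$. The argument of C.2 uses the base instance only through the inequality $\langle\lambda,y\rangle\le g(\lambda)$. It therefore applies unchanged and gives the lower bound of $\Omega(m/(K_\varepsilon\varepsilon^2))$ rounds. ∎
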